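\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=cyan,citecolor=blue]{hyperref}

\newcommand{\mo}{\mathfrak{o}}
\newcommand{\nn}{\mathfrak{N}_{\mathbf V^*}}
\newcommand{\gn}{\mathcal{G}_n}
\newcommand{\gm}{\mathcal{G}_m}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bP}{\boldsymbol{\Phi}}
\newcommand{\fC}{\mathfrak{C}}
\DeclareMathOperator{\Top}{Top}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Vertex Nomination, Consistency Classes,\\ and the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given vertices of interest in one graph, a vertex nomination (VN) scheme orders the vertices of a second graph, trying to place their counterparts among the first $k$. Agterberg, Park, Larson, White, Priebe and Lyzinski showed that the sequences of VN models cannot be divided into finitely many maximal consistency classes. In this paper, we prove their theorem by counting. A few top-$k$ lists cannot exhaust a large graph, and the vertices of interest may be placed among the vertices left over. The models used are point masses, and the proof needs nothing beyond the definitions. The same argument shows that countably many classes do not suffice either.
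\end{abstract}

\section{Introduction and Background}\label{sec:intro}

In vertex nomination (VN), one observes a graph $G_1$ with a set $V^*$ of vertices of interest (v.o.i.), together with a graph $G_2$ whose labels are hidden. The task is to list the vertices of $G_2$ so that the counterparts of $V^*$ appear early. A VN rule is consistent for a sequence of models if its error approaches the best possible error as the graphs grow. No rule is consistent for every sequence \cite{LLP}. The main theorem of Agterberg et al.\ \cite{APLWPL}, restated as Theorem~\ref{thm:main} below, says that finitely many rules cannot share the job either.

The contributions of this paper are to
\begin{enumerate}
\item prove that theorem, for both recall and precision, by a short deterministic argument;
\item obtain from the same argument a single sequence of models on which every rule in a given countable family eventually misses every v.o.i.
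\end{enumerate}
The entire proof consists of the two observations following Definition~\ref{def:scheme} and Appendix~\ref{app:main}. We show the idea on an example in Section~\ref{sec:example}, and compare it with earlier work in Section~\ref{sec:BG}.

\subsection{Motivating example}\label{sec:example}

Suppose that there are three v.o.i., and that nine schemes each nominate ten vertices. Show all nine schemes the same pair of $100$-vertex graphs, neither having a nontrivial automorphism. Together they nominate at most $90$ vertices. The hidden labels have played no part so far, so we are free to assign the labels of the v.o.i.\ to three vertices that nobody nominated. Now consider the model that always produces this labeled pair. All nine schemes miss all three v.o.i., whereas a scheme that lists those three vertices first finds them all.

With $n$ vertices and lists of length $k_n=o(n)$, the number of schemes that can be defeated at once tends to infinity. This gives the theorem.

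\subsection{Background}\label{sec:BG}

Optimal nomination was studied for stochastic blockmodels in \cite{FLPCP}. The general two-graph framework is due to Lyzinski, Levin and Priebe \cite{LLP}, who proved that no rule is universally consistent for one v.o.i. The extension to several v.o.i.\ and the notion of a maximal consistency class come from \cite{APLWPL}. Later work treats attributed graphs \cite{LPL}, subgraphs \cite{AQ} and contamination \cite{PTL}. We know of no proof of Theorem~\ref{thm:main} other than the one in \cite{APLWPL}.

That proof builds models which are pairwise incompatible. It attaches a growing number of Erd\H{o}s--R\'enyi blocks to a large clique, giving each vertex of the $\ell$-th block $\ell$ random neighbors in the clique. It bounds the Bayes error with a scheme that reconstructs the clique and the blocks. It then uses exchangeability within blocks, a relabeling between models, and a rank-by-rank comparison of probabilities to show that no rule is consistent for two different placements of the v.o.i.

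We instead choose one model after seeing all the rules. Pairwise incompatibility is then unnecessary, and so are the blocks, the reconstruction step and every probability estimate. The device of fixing a pair of asymmetric graphs and choosing the hidden labels against the scheme is borrowed from the treatment of a single scheme in \cite{LLP}. It is related to the no-free-lunch arguments of classification \cite[Chapter~7]{DGL}. What we add is to avoid the union of many lists at once, letting their number grow with $n$ as in the usual diagonal argument. No result from these works is used in our proofs.

\vspace{3mm}
\noindent\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, and $\gn$ for the set of simple graphs on a given set of $n$ labels. If $\pi$ is a bijection defined on the vertices of $g$, then $\pi(g)$ is the relabeled graph. A graph is \emph{asymmetric} if the identity is its only automorphism.

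\section{Vertex Nomination and Consistency}\label{sec:VN}

We first recall the framework of \cite{APLWPL,LLP}.

\begin{definition}[Nominatable Distributions and Sequences]\label{def:nom}
Let $V_1=[n]$, and let $V_2$ be a set of $m$ labels with $V_1\cap V_2=C=[c]$, the \emph{core}. A parametrized distribution of $(G_1,G_2)\in\gn\times\gm$ on these vertex sets is \emph{nominatable} if, given the parameter, $G_1[V_1\setminus C]$ and $G_2[V_2\setminus C]$ are independent. A sequence $\bF=(F_n)$ of such distributions, of orders $(n,m_n)$ with $m_n\to\infty$, has \emph{nested cores} if the sets $V_1$, $V_2$ and $C$ are eventually nondecreasing in $n$. For nested nonempty sets $\mathbf V^*=(V_n^*)$ with $V_n^*\subset[n]$, let $\nn$ be the collection of nested-core sequences whose $n$-th core contains $V_n^*$.
\end{definition}

All our examples have $V_1=V_2=C=[n]$. In that case every distribution is nominatable, with its probability vector as the parameter, and every sequence of distributions lies in $\nn$.

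\subsection{VN Schemes and Their Errors}\label{sec:schemes}

For each order $(n,m)$, fix a set $W$ of $m$ new labels. An \emph{obfuscating function} is a bijection $\mo:V_2\to W$.

\begin{definition}[VN Scheme]\label{def:scheme}
A \emph{VN scheme} $\Phi$ takes a graph $g_1$ on $V_1$, a graph $h$ on $W$ and a set $V^*\subset V_1$, and returns an ordering $\Phi(g_1,h,V^*)$ of $W$. It is required that, for all $g_1$ and $V^*$, every graph $g_2$ on $V_2$, and every orbit $I$ of the automorphism group of $g_2$,
\begin{equation}\label{eq:inv}
\text{the set of positions of $\mo(I)$ in $\Phi(g_1,\mo(g_2),V^*)$ does not depend on $\mo$.}
\end{equation}
We write $\Top_k\Phi(g_1,h,V^*)$ for the set of the first $k$ entries of the ordering.
\end{definition}

Schemes exist: order the vertices of one graph from each isomorphism class, and carry that ordering to $h$ along a chosen isomorphism. We will use two observations about Eq.~\eqref{eq:inv}.
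\begin{itemize}
\item[(A)] \emph{If $g_2$ is asymmetric, then for each $u\in V_2$ the position of $\mo(u)$ does not depend on $\mo$.} Indeed, the orbits are then single vertices.
\item[(B)] \emph{On any one given input, every ordering of $W$ is returned by some scheme.} Indeed, take any scheme and apply one fixed permutation of the $m$ positions to all of its outputs. This preserves Eq.~\eqref{eq:inv}, and the permutation can be chosen to produce the desired ordering on the given input.
\end{itemize}

\begin{definition}[Level-$k$ Error]\label{def:error}
Let $V^*\subset C$ have size $\nu\ge1$, and let $k\ge1$. Put $d=\nu$ for \emph{recall} and $d=k$ for \emph{precision}. Given $\mo$, the \emph{level-$k$ error} of $\Phi$ under $F$ is
\[
L_k(\Phi;F)=1-\frac1d\,\mathbb E_{(G_1,G_2)\sim F}\,
\bigl|\,\mo(V^*)\cap\Top_k\Phi(G_1,\mo(G_2),V^*)\,\bigr|.
\]
The \emph{Bayes error} $L_k^*(F)$ is the minimum of $L_k(\Phi;F)$ over all schemes.
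\end{definition}

The intersection above has at most $\min(k,\nu)$ elements, so
\begin{equation}\label{eq:range}
1-\gamma\le L_k^*(F)\le L_k(\Phi;F)\le1,
\qquad\text{where }\gamma=\frac{\min(k,\nu)}{d}.
\end{equation}
Given sequences $(k_n)$ and $(V_n^*)$, we write $\nu_n$, $d_n$ and $\gamma_n$ for the corresponding quantities. Recall and precision differ only in $d_n$, and we treat them together.

\subsection{VN Consistency Classes}\label{sec:CC}

A \emph{VN rule} $\bP=(\Phi_{n,m})$ supplies a scheme for each order. (A rule given only for some orders may be extended arbitrarily.)

\begin{definition}[Consistency and Maximal Consistency Classes]\label{def:CC}
The rule $\bP$ is \emph{level-$(k_n)$ consistent} for $\bF\in\nn$ if, for every sequence of obfuscating functions,
\[
L_{k_n}(\Phi_{n,m_n};F_n)-L^*_{k_n}(F_n)\longrightarrow0.
\]
The \emph{consistency class} of $\bP$ is the set of all such $\bF$. A set $\fC\subset\nn$ is a \emph{maximal consistency class} if some rule is consistent for all of its members, and no strictly larger subset of $\nn$ has this property.
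\end{definition}

Finitely many terms do not affect consistency. We therefore construct sequences only for large $n$, and fill in the earlier terms arbitrarily with $V_1=V_2=C=[n]$.

\subsubsection{Counting Consistency Classes}\label{sec:count}

We can now state the result to be proved.

\begin{theorem}[Theorem 15 of \cite{APLWPL}]\label{thm:main}
Suppose that the positive integers $k_n$ are nondecreasing with $k_n=o(n)$, and that $|V_n^*|=\Theta(1)$.
\begin{itemize}
\item[i.] Every partition of $\nn$ into maximal level-$(k_n)$ recall consistency classes has infinitely many parts.
\item[ii.] If also $k_n=\Theta(1)$, the same holds for precision.
\end{itemize}
\end{theorem}

Our proof allows the classes to overlap, and shows that there must be uncountably many of them. It goes through the following general form of the example in Section~\ref{sec:example}.

\begin{theorem}\label{thm:avoid}
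Suppose that $k_n+\nu_n=o(n)$, and let $\bP^1,\bP^2,\dots$ be VN rules. There is a sequence $\bF\in\nn$ of point masses, with $m_n=n$, such that for each $i$, all sufficiently large $n$, and every obfuscating function,
\[
L_{k_n}(\Phi^i_{n,n};F_n)=1
\qquad\text{and}\qquad
L^*_{k_n}(F_n)=1-\gamma_n .
\]
\end{theorem}

\noindent Both theorems are proved in Appendix~\ref{app:main}.

\subsubsection{Complements}\label{sec:comp}

Nothing in this subsection is needed for Theorem~\ref{thm:main}.

\begin{remark}[Sharpness]
By Eq.~\eqref{eq:range}, the gap $\gamma_n$ in Theorem~\ref{thm:avoid} is the largest possible, and if $\gamma_n\to0$ then every rule is consistent for every sequence. Hence, when $k_n+\nu_n=o(n)$, countably many consistency classes can cover $\nn$ if and only if $\gamma_n\to0$. In particular, the bound on $k_n$ in part ii cannot be dropped.
\end{remark}

\begin{remark}[The role of point masses]
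Degenerate models are only a convenience. Starting from $F_n$, flip the adjacency of each vertex pair in each graph independently with probability $n^{-3}$. The new model has independent edges and full support. The probability that any flip occurs is at most $1/n$, so every error, including the Bayes error, changes by at most $1/n$. For each $i$, the gap is thus eventually at least $\gamma_n-2/n$.
\end{remark}

The argument in \cite{APLWPL} has a by-product that is not part of the statement of Theorem~\ref{thm:main}: its sequences are pairwise incompatible. This too can be had from one asymmetric graph, by keeping their idea of spreading the v.o.i.\ over a block of $\max(k_n,\nu_n)$ vertices.

\begin{proposition}\label{prop:pair}
Under the hypotheses of either part of Theorem~\ref{thm:main}, there are $2^{\aleph_0}$ sequences in $\nn$ such that each has a consistent rule, but no rule is consistent for two of them.
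\end{proposition}

\noindent See Appendix~\ref{app:pair} for the proof. The cardinality is best possible, since there are finitely many schemes of each order and so at most $2^{\aleph_0}$ rules.

\begin{remark}[Partitions and covers]
Allowing overlaps matters. Taking $S=W$ in Eq.~\eqref{eq:block} of Appendix~\ref{app:pair} gives a sequence of models in each of which all schemes have the same error. This sequence belongs to every maximal class, so no two maximal classes are disjoint. If ``partition'' is read strictly, Theorem~\ref{thm:main} therefore reduces to the absence of a universally consistent rule. The conclusion about ensembles drawn in \cite{APLWPL} needs the statement for covers, which is the one we prove.
\end{remark}

\section{Discussion}\label{sec:discussion}

In \cite{APLWPL}, an adversary is a mechanism that moves a model sequence out of the consistency class of a rule. Theorem~\ref{thm:avoid} shows that the target can be a single sequence lying outside the classes of countably many rules at once, for instance of all computable rules. The only property of the graphs that the proof uses is asymmetry. The obstruction comes from the freedom that nominatable distributions leave in matching vertices across the two graphs, and positive results have to restrict that freedom.

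\appendix

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:avoid}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:avoid}]
Let $r_n=\lfloor(n-\nu_n)/k_n\rfloor$, so that $r_n\to\infty$. Fix $n\ge7$, take $V_1=V_2=C=[n]$, and choose asymmetric graphs $g$ on $[n]$ and $h$ on $W$. For instance, join three paths of the distinct lengths $1$, $2$ and $n-4$ at a common endpoint.

Run the first $r_n$ rules on the input $(g,h,V_n^*)$. The set of vertices they nominate,
\[
T=\bigcup_{i\le r_n}\Top_{k_n}\Phi^i_{n,n}(g,h,V_n^*),
\]
has at most $r_nk_n\le n-\nu_n$ elements. Hence there is a bijection $\pi:[n]\to W$ with $\pi(V_n^*)\cap T=\emptyset$. Let $F_n$ be the point mass at $(g,\pi^{-1}(h))$.

Since $\pi^{-1}(h)$ is asymmetric, (A) shows that errors under $F_n$ do not depend on the obfuscating function. We compute them with $\mo=\pi$, for which the input to every scheme is exactly $(g,h,V_n^*)$. If $i\le r_n$, then $\Phi^i_{n,n}$ nominates no element of $\pi(V_n^*)$, so its error is $1$. For fixed $i$, this applies to all large $n$. On the other hand, by (B) some scheme lists $\pi(V_n^*)$ first. Its error is $1-\gamma_n$, which is the Bayes error by Eq.~\eqref{eq:range}.
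\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that finitely or countably many maximal consistency classes cover $\nn$. For each class choose a rule that is consistent for all its members, and list these rules as $\bP^1,\bP^2,\dots$, with repetitions if necessary. Let $\bF$ be given by Theorem~\ref{thm:avoid}. The sequence $d_n$ is bounded, as it equals $\nu_n$ in part i and $k_n$ in part ii. Thus $\gamma_n\ge1/d_n$ is bounded away from $0$, and no $\bP^i$ is consistent for $\bF$. So $\bF$ lies in none of the classes, a contradiction.
\end{proof}

\section{Proof of Proposition \ref{prop:pair}}\label{app:pair}

Fix a large $n$, drop it from the subscripts, and take $g$ and $h$ as in Appendix~\ref{app:main}. For $S\subset W$ with $|S|\ge\nu$, let $F^S$ be the law of $(g,\pi^{-1}(h))$, where $\pi$ is uniform among the bijections $[n]\to W$ with $\pi(V^*)\subset S$. Given a scheme $\Phi$, put $T=\Top_k\Phi(g,h,V^*)$. By (A), whatever the obfuscating function, $\Phi$ finds $|\pi(V^*)\cap T|$ of the v.o.i.\ on the pair $(g,\pi^{-1}(h))$. Each $\pi(v)$ with $v\in V^*$ is uniform on $S$, so
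\begin{equation}\label{eq:block}
L_k(\Phi;F^S)=1-\frac{\nu\,|S\cap T|}{d\,|S|}.
\end{equation}
If $|S|=\max(k,\nu)$, the right side equals $1-\gamma|S\cap T|/k$. By (B), some scheme then has $T\subset S$, and it attains $L_k^*(F^S)=1-\gamma$ for every obfuscating function.

As $n$ is large, $W$ contains disjoint sets $S_0,S_1$ of size $\max(k,\nu)$. Write $F_n^b=F^{S_b}$ for $b\in\{0,1\}$. Because $|S_0\cap T|+|S_1\cap T|\le k$, every scheme satisfies
\begin{equation}\label{eq:two}
\sum_{b\in\{0,1\}}\bigl(L_{k_n}(\Phi;F_n^b)-L_{k_n}^*(F_n^b)\bigr)\ge\gamma_n .
\end{equation}

Let $j:\mathbb N\to\mathbb N$ take each value infinitely often. For $x\in\{0,1\}^{\mathbb N}$, set $\bF^x=(F_n^{x(j(n))})_n$. The optimal schemes found above form a consistent rule for $\bF^x$. If $x\ne y$, then $x(j(n))\ne y(j(n))$ for infinitely many $n$. Since $\gamma_n$ is bounded away from $0$, Eq.~\eqref{eq:two} at these $n$ shows that no rule is consistent for both $\bF^x$ and $\bF^y$.\qed

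\end{document}
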